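# SLAM Without an IMU on Bi-Hölder Fractal Surfaces: Bounded Attitude Error at Small Fixed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that surveys a surface with a short-range landmark sensor links its poses in a two-dimensional graph. Its attitude error is then expected to grow with the map, unless an inertial measurement unit (IMU) supplies absolute directions. This paper proves that the error need not grow when the surface is fractal. The landmarks are indexed by a grid of side $n$, and the distance between any two is assumed comparable, with known constants, to a power $\alpha<1$ of their grid distance. The surface is otherwise unknown. A Korn-type inequality shows that the Cramér–Rao bound for relative attitude is bounded uniformly in $n$. A nonlinear batch estimator is then constructed for independent zero-mean noise of unknown distribution, whose level $\sigma$ is below a threshold independent of $n$. Up to one common rotation, it recovers each attitude with root-mean-square error $O(\sigma)$, and the vector between landmarks at distance $r$ with error $O(\sigma r^{1-\mu})$ for some $\mu>0$. It uses only labeled landmark measurements, taken on a predetermined nonuniform schedule that averages at most $2+\delta$ scans per stop, for any chosen $\delta>0$. At $\alpha=1$, no estimator has this guarantee under any predetermined schedule of bounded average.

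**Index Terms:** Simultaneous Localization and Mapping, attitude drift, inertial measurement unit, nonlinear stochastic estimation, Korn inequality, fractal surface.

## I. Introduction

Seabeds, reefs and cave walls are mapped by robots that stay close to a surface and see little of it at a time. Simultaneous Localization and Mapping (SLAM) must assemble these views into one map while recovering the pose, that is, the attitude and position, of each view [1]. Body-frame measurements cannot reveal a rigid motion of the whole scene. The best possible outcome is therefore an attitude error that stays close to a single constant rotation $R_c$.

Classical convergence theory concerns a fixed collection of landmarks. This includes Kalman filtering [2] and nonlinear geometric observers [3]. Hashim [4] formulated geometric SLAM in the stochastic sense and compared two designs. The first has no IMU and is analyzed without noise. The second accounts for velocity noise and uses an IMU, meaning body-frame measurements of known inertial directions. In both designs all landmarks are permanently visible. This leaves open what the IMU is needed for in a large environment: with noisy measurements and limited range, can the attitude error remain near $R_c$ without it?

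Results on error growth suggest that it cannot. The Cramér–Rao bound for rotation synchronization is governed by the graph Laplacian [5] and diverges logarithmically on a planar grid. Abbe et al. [6] proved that compact groups can be synchronized at low noise on grids of dimension three or more, whereas $\mathbb{SO}(2)$ cannot be synchronized on the planar grid. Distance information can preserve orientation in a world confined to a plane, as in the crystal model of [7], but a surface in space can bend without stretching. Bounds for localization from local distances [8], [9] do not address this difficulty. In the other direction, Košmrlj and Nelson [10] predicted, by a self-consistent approximation and simulations, that frozen roughness makes the bending rigidity of a membrane grow as a power of its size.

Two obstacles must be overcome to turn roughness into an attitude reference. First, stiffening has to be proved for an unknown surface with no periodic or statistical structure. Second, a linearized bound is insufficient at fixed noise. Nonlinear processing creates small biases, and these can grow from one scale to the next even while the variance shrinks. The main contributions are as follows.

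1. Every bi-Hölder surface of exponent $\alpha<1$ (Assumption 1) satisfies a Korn-type inequality that bounds the Cramér–Rao variance of relative attitude independently of the map size (Theorem 1).
2. On these surfaces, at small fixed noise, a batch estimator has uniformly bounded mean-square attitude error and sublinear position drift. It needs neither an IMU nor velocity measurements. It does require known data association and extra scans at predetermined stops (Theorem 2).
3. The guarantee fails at $\alpha=1$, even if odometry is added (Theorem 3).

To the best of my knowledge, no size-independent attitude bound was previously known for three-dimensional SLAM on a planar grid without an absolute reference. The proofs borrow the hole-filling device of Widman [11], unbiased estimation of polynomials [12], the parallel-redundancy polynomial of Moore and Shannon [13], and barycentric localization [14]. Hierarchies of submaps or blocks appear in [15] and [6].

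Section II fixes the notation. Section III formulates the problem and proves two geometric lemmas. Section IV treats the linearized problem and then the nonlinear stochastic estimator. Section V proves the failure at $\alpha=1$, and Section VI concludes.

## II. Math Notation and Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ the operator norm, and $\|\cdot\|_2$ the $L^2$ norm on a planar domain. The mean of a function over a square $Q$ is $\langle\cdot\rangle_Q$. For a random variable, $\|Z\|_{\rm ms}=(\mathbb E\|Z\|^2)^{1/2}$. Minimizers over compact sets are always selected measurably.

A pose is a pair $(R,P)\in\mathbb{SE}(3)$. An element of $\mathfrak{se}(3)$, called a *twist*, is identified with its velocity field $\xi(x)=\omega\times x+b$. The vector $\omega$ is its angular part.

The oriented volume of four labeled points is
$$[a,b,c,d]=\det(p_b-p_a,\ p_c-p_a,\ p_d-p_a).$$
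It is an alternating 4-linear function of the homogeneous vectors $\bar p=(p,1)\in\mathbb R^4$. The *shape* $s_W(p)$ of a finite labeled set $W$ is the list of all its squared distances and oriented volumes. Shapes are invariant under $\mathbb{SE}(3)$.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on the parameters $\alpha$ and $\Lambda$ introduced next.

## III. SLAM Formulation on a Fractal Surface

### A. Landmarks and Measurements

The unknown landmarks $p_z\in\mathbb R^3$ carry known labels $z\in\mathcal G=\{0,\dots,n\}^2$.

**Assumption 1.** For known $\alpha\in(0,1)$ and $\Lambda\ge1$, and for all labels $z,z'$,
$$\Lambda^{-1}\|z-z'\|^\alpha\le\|p_z-p_{z'}\|\le\Lambda\|z-z'\|^\alpha. \tag{1}$$

A map on a rectangle of labels that satisfies (1) is called *admissible*. If $p$ is admissible and $K$ is a positive integer, then $z\mapsto K^{-\alpha}p_{Kz}$ is admissible with the same constants.

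**Remark 1.** Condition (1) describes a sampled surface of dimension $2/\alpha>2$. David and Toro [16] proved that, for every $\alpha<1$ close enough to $1$, some map $\mathbb R^2\to\mathbb R^3$ satisfies (1) with a finite $\Lambda$. A bi-Lipschitz deformation of space changes only $\Lambda$. Landmarks that are close in space have close labels, so the folds of the surface provide no long-range loop closures.

A $w\times w$ array of labels gives $w^2$ points that are $\Lambda^{-1}$-separated and have diameter at most $Cw^\alpha$. A plane can contain at most $Cw^{2\alpha}$ such points. Fix $w=w(\alpha,\Lambda)\ge2$ so large that these arrays, called *blocks*, are never coplanar. By compactness, each block $O$ contains four landmarks whose oriented volume has modulus at least $c$. Consequently,
$$\|M\|\le C\max_{a,b\in O}\|M(p_a-p_b)\|\qquad\text{for all }M\in\mathbb R^{3\times3}. \tag{2}$$

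Let $n\ge w$. The robot makes one stop for each $v\in\{0,\dots,n-w\}^2$, at an unknown pose $(R_v,P_v)$ with $\|P_v-p_v\|\le\Lambda$. There it sees the *window* $W_v=v+\{0,\dots,w\}^2$. The four windows indexed by the corners of a unit square share a block. At stop $v$ the robot takes $N_v$ scans
$$y^j_{vz}=R_v^\top(p_z-P_v)+\eta^j_{vz},\qquad z\in W_v,\quad j=1,\dots,N_v. \tag{3}$$
The *schedule* $(N_v)$ is fixed before the survey.

**Assumption 2.** The vectors $\eta^j_{vz}$ are independent, have mean zero, and satisfy $\|\eta^j_{vz}\|_{\rm ms}\le\sigma$. Their distributions are unknown and may all differ.

### B. Error Criteria

Given estimates $\hat R_v,\hat P_v,\hat p_z$ and a rotation $R_c$ representing the unobservable frame, define
$$\tilde R_v=\hat R_vR_v^\top,\qquad e_z=\hat p_z-R_cp_z .$$
Attitude drift is measured by $\tilde R_v-R_c$, and map distortion by $e_z-e_{z'}$.

For the linearized problem, move landmark $z$ with velocity $u_z$, and move pose $v$ with a twist $\xi_v$ of angular part $\omega_v$. The mean of (3) then changes at the rate $R_v^\top(u_z-\xi_v(p_z))$. Put
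$$\mathcal I(u,\xi)=\sum_v\sum_{z\in W_v}\|u_z-\xi_v(p_z)\|^2. \tag{4}$$
With one scan per stop and isotropic Gaussian noise, $\mathcal I$ divided by the noise variance is the Fisher information form.

Let $X:[0,n]^2\to\mathbb R^3$ be the piecewise bilinear interpolant of $p$. It satisfies $\|\nabla X\|\le C$ and $\|X(x)-X(x')\|\le C\|x-x'\|^\alpha$. The following two lemmas are used in the design.

**Lemma 1.** There is $\ell_*=\ell_*(\alpha,\Lambda)\ge1$ with the following property. For every axis-parallel square $Q\subset[0,n]^2$ of side $\ell\ge\ell_*$ and every $a=(a_1,a_2)\in\mathbb R^3\times\mathbb R^3$, there is $\chi\in C_c^\infty(Q)$ with $\|\nabla\chi\|\le1$, $\|\nabla^2\chi\|\le1/\ell$ and
$$\big\|\langle(\partial_1\chi\,a_2-\partial_2\chi\,a_1)\times X\rangle_Q\big\|\ge c\,\ell^\alpha\|a\| .$$

*Proof.* Suppose not. Then there are admissible maps, squares of sides $\ell_i\to\infty$ and unit vectors $a^i$ for which the left side is at most $\ell_i^\alpha/i$ for every allowed $\chi$. Rescale each square to $[0,1]^2$, translate its image to pass through the origin, and divide the image by $\ell_i^\alpha$.

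By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a map $Y$ that satisfies (1) on $[0,1]^2$. We may also assume $a^i\to a\ne0$. In the sense of distributions,
$$a_2\times\partial_1Y=a_1\times\partial_2Y .$$

If $a_1\times a_2\ne0$, inner products with $a_1$ and $a_2$ show that $(a_1\times a_2)^\top Y$ is constant. The image of $Y$ is then a bounded planar set. For every $m$ it contains $m^2$ points separated by $cm^{-\alpha}$, which is impossible because $\alpha<1$.

Otherwise $a_1=\lambda_1b$ and $a_2=\lambda_2b$ for some $b\ne0$, and $b\times Y$ is constant along segments of direction $(\lambda_2,-\lambda_1)$. The image of one such segment is a bounded subset of a line. For every $m$ it contains $m$ points separated by $cm^{-\alpha}$, which is again impossible. ∎

**Lemma 2.** Let $p$ be admissible.

(a) If $W$ is a subset of a window and contains a block, then for all velocities $u$,
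$$\min_\xi\sum_{z\in W}\|u_z-\xi(p_z)\|^2\le C\|ds_W(p)u\|^2 .$$

(b) Let $\Gamma$ be a rectangle of labels containing a window, and let $p'$ also be admissible on $\Gamma$. There is $S\in\mathbb{SO}(3)$ such that, for all $a,b\in\Gamma$,
$$\|p'_a-p'_b-S(p_a-p_b)\|\le C_\Gamma\max_{W_v\subset\Gamma}\|s_{W_v}(p')-s_{W_v}(p)\|,$$
where $C_\Gamma$ depends also on the side lengths of $\Gamma$.

*Proof.* Choose three landmarks of $W$ spanning a triangle of area at least $c$, and attach a right-handed orthonormal frame to it by the Gram–Schmidt process. The coordinates of each landmark in this frame are functions of the shape. Two come from squared distances, and the third is an oriented volume divided by twice the area of the triangle. These functions have uniformly bounded derivatives on a ball of fixed radius about $s_W(p)$. Differentiating them gives (a), with $\xi$ the velocity of the frame.

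For a single window, (b) follows from the mean value theorem if $s_W(p')$ lies in that ball. Otherwise it follows from the bounded diameter of windows. For general $\Gamma$, (2) bounds the difference between the rotations of adjacent windows. Summation along paths of windows completes the proof. ∎

## IV. Estimator Design Without an IMU

The first subsection shows that the measurements contain enough information. The second gives a way to pass that information between scales without bias. The third constructs the estimator.

### A. The Linearized Problem

**Theorem 1.** Under Assumption 1 there is $\gamma=\gamma(\alpha,\Lambda)\in(0,\alpha/4]$ with the following property. For every $(u,\xi)$ there is a twist $\bar\xi$, with angular part $\bar\omega$, such that
$$\max_v\|\omega_v-\bar\omega\|\le C\sqrt{\mathcal I},\qquad \max_z\|u_z-\bar\xi(p_z)\|\le Cn^{\alpha-\gamma}\sqrt{\mathcal I}. \tag{5}$$
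In particular, with one scan per stop and isotropic Gaussian noise, the Cramér–Rao bound for every relative attitude $R_v^\top R_{v'}$ is at most $C\sigma^2$.

*Proof.* The twist constructed below depends linearly on $(u,\xi)$, so we may assume $\mathcal I\le1$.

*Step 1: interpolation.* Assign to each label $z$ the vector $\omega_{v(z)}$, where $v(z)_i=\min(z_i,n-w)$. Interpolate these vectors and the $u_z$ bilinearly, obtaining fields $\omega$ and $u$ on $[0,n]^2$. Define
$$\kappa_i=\partial_i\omega,\qquad g_i=\partial_iu-\omega\times\partial_iX,\qquad i=1,2 .$$

By (2), the residuals in (4) of two adjacent windows bound the difference of their angular parts. On the unit cell with lower left corner $z$, the field $u-\xi_{v(z)}(X)$ interpolates four residuals. Thus $\kappa$ and $g$ are bounded on each cell by boundedly many nearby residuals. It follows that their $L^2$ and supremum norms are at most $C$.

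For $z\in[0,n]^2$, put $t^z=u-\omega\times(X-X(z))$. Then
$$t^z(z)=u(z),\qquad \partial_it^z=g_i-\kappa_i\times(X-X(z)). \tag{6}$$

Subdivide $[0,n]^2$ dyadically into squares of sides $\ell_j=2^{j-J}n$, for generations $0\le j\le J$, where $\ell_*\le\ell_0<2\ell_*$. If $n<\ell_*$, take $J=0$ and skip Steps 2 and 3. Let $\kappa^j$ equal $\langle\kappa\rangle_Q$ on each square $Q$ of generation $j$, and let $\kappa^{-1}=\kappa$. Set
$$D_j=\kappa^{j-1}-\kappa^j,\qquad E_j=\|\kappa^j\|_2^2 .$$
Orthogonality gives $\|D_j\|_2^2=E_{j-1}-E_j$.

*Step 2: mean bending forces bending at finer scales.* Let $Q$ have generation $j$. Suppose that a function $\Psi$ has oscillation at most $C2^{-\alpha(j-i)}$ on each subsquare of generation $i\le j$. Since $D_i$ has mean zero on these subsquares,
$$\|\langle\Psi(\kappa-\kappa^j)\rangle_Q\|\le C\sum_{i=0}^j2^{-\alpha(j-i)}\langle\|D_i\|\rangle_Q. \tag{7}$$

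Take $z\in Q$, and take $\chi$ from Lemma 1 with $a=\langle\kappa\rangle_Q$. The identity $\int(\partial_1\chi\,\partial_2t^z-\partial_2\chi\,\partial_1t^z)=0$ and (6) give
$$\langle(\partial_1\chi\,\kappa_2-\partial_2\chi\,\kappa_1)\times(X-X(z))\rangle_Q=\langle\partial_1\chi\,g_2-\partial_2\chi\,g_1\rangle_Q .$$
Split $\kappa=\kappa^j+(\kappa-\kappa^j)$ on the left. Lemma 1 bounds the first part from below, since the constant $X(z)$ contributes nothing to it. The entries of $\ell_j^{-\alpha}\nabla\chi\otimes(X-X(z))$ satisfy the oscillation condition, so (7) bounds the second part. Hence
$$\|\langle\kappa\rangle_Q\|\le C2^{-\alpha j}\langle\|g\|\rangle_Q+C\sum_{i=0}^j2^{-\alpha(j-i)}\langle\|D_i\|\rangle_Q .$$
Square this inequality, apply Cauchy–Schwarz and Jensen's inequality, multiply by the area of $Q$, and sum over $Q$. The result is
$$E_j\le C2^{-\alpha j}+C\sum_{i=0}^j2^{-\alpha(j-i)}(E_{i-1}-E_i). \tag{8}$$

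*Step 3: geometric decay.* For $0<\gamma\le\alpha/4$, let $\Sigma=\sum_{j=0}^J4^{\gamma j}E_j$. Summing (8) with these weights gives
$$\Sigma\le C+C\sum_{i=0}^J4^{\gamma i}(E_{i-1}-E_i)\le C+CE_{-1}+C(4^\gamma-1)\Sigma,$$
with $C$ independent of $\gamma$. Fix $\gamma$ so that $C(4^\gamma-1)\le1/2$. Then $\Sigma\le C$, and therefore
$$\|\kappa^j\|_2+\|D_j\|_2\le C2^{-\gamma j}. \tag{9}$$

*Step 4: pointwise bounds.* Let $\rho_Q\in C_c^\infty(Q)$ be rescaled copies of one function, each with integral one. Let $Q$ have generation $j\ge1$, and let $Q'$ be one of its four children. Since $\rho_{Q'}-\rho_Q$ has integral zero, it equals $\operatorname{div}\Phi$ for some $\Phi\in C_c^\infty(Q;\mathbb R^2)$. By scaling, we may take $\|\Phi\|\le C/\ell_j$ and $\|\nabla\Phi\|\le C/\ell_j^2$.

For $z\in Q$, the entries of $\ell_j\Phi$ and of $\ell_j^{1-\alpha}\Phi\otimes(X-X(z))$ are bounded and satisfy the condition for (7). Integrate by parts and use (6), (7), (9), and the inequality $\ell_j\langle|f|\rangle_Q\le\|f\|_2$. This yields
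$$\Big\|\int(\rho_{Q'}-\rho_Q)\,\omega\Big\|\le C2^{-\gamma j},\qquad \Big\|\int(\rho_{Q'}-\rho_Q)\,t^z\Big\|\le C2^{(\alpha-\gamma)j}. \tag{10}$$

On a square of generation $0$ containing $z$, the supremum bounds of Step 1 show that $\omega$ and $t^z$ vary by at most $C$. Let $\rho$ be the function attached to the whole square, and define the twist
$$\bar\xi(x)=\int\rho\,\big(u+\omega\times(x-X)\big).$$
Its angular part is $\int\rho\,\omega$, and $\bar\xi(p_z)=\int\rho\,t^z$. Summing (10) along nested squares containing $z$ proves (5).

Finally, $R_v^\top R_{v'}$ varies with angular speed $\|\omega_{v'}-\omega_v\|\le C\sqrt{\mathcal I}$. This is the Cramér–Rao statement. ∎

### B. Passing Between Scales Without Bias

After rescaling, Theorem 1 reduces independent errors by a factor of order $K^{-\gamma}$ when the scale increases by $K$. It still allows a systematic error, repeated over $K^2$ windows, to grow by a factor of order $K^{1-\gamma}$. Bias will therefore be removed exactly. Because the reconstruction formulas involve division, each estimate is carried together with a random denominator.

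**Definition 1.** An *$\varepsilon$-reading* of a vector $s$ is a random pair $(\hat m,\hat s)$, with $\hat m$ scalar, such that
$$\mathbb E[\hat s-\hat ms]=0,\qquad\|\hat s-\hat ms\|_{\rm ms}\le\varepsilon,\qquad\|\hat m-1\|_{\rm ms}\le\varepsilon .$$
The vector $\hat s-\hat ms$ is its *residual*.

Let $d$ be the number of entries in the shape of a window. A polynomial in $s=(s_1,\dots,s_q)\in(\mathbb R^d)^q$ is *short* if its degree in each $s_i$ is at most $8$. Given a compact set $\mathcal K\subset(\mathbb R^d)^q$, call $\dot s$ *tangent* at $s\in\mathcal K$ if $dH(s)\dot s=0$ for every short polynomial $H$ that vanishes on $\mathcal K$.

**Lemma 3.** Let $f=F/G$, where $F$ is $\mathbb R^d$-valued, $F$ and $G$ are short, and $G>0$ on $\mathcal K$. Suppose that, for some $\lambda>0$,
$$\|df(s)\dot s\|\le\lambda\|\dot s\|\qquad\text{for all }s\in\mathcal K\text{ and all }\dot s\text{ tangent at }s. \tag{11}$$
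Then there are $\varepsilon_*>0$ and a measurable rule, depending only on $\mathcal K,F,G,\lambda$, with the following property. For every $s\in\mathcal K$ and $\varepsilon\le\varepsilon_*$, the rule converts eighteen $\varepsilon$-readings of each $s_i$, all independent, into a $3\sqrt d\,\lambda\varepsilon$-reading of $f(s)$.

*Proof.* In this proof, $O(\cdot)$ may depend on $\mathcal K,F,G,\lambda$. Remainders of order $\varepsilon$ or $\varepsilon^2$ are measured in $\|\cdot\|_{\rm ms}$.

*Step 1: choice of formula.* Fix $s\in\mathcal K$, and let $\Pi$ be the orthogonal projector onto its tangent vectors. Each row of $G(s)\,df(s)(I-\Pi)$ is the differential at $s$ of a short polynomial vanishing on $\mathcal K$. Subtracting these polynomials from $F$ leaves $f$ unchanged on $\mathcal K$ and replaces $df(s)$ by $df(s)\Pi$.

By continuity and compactness, there are a finite Borel partition $(\mathcal K_l)$ of $\mathcal K$ and short polynomials $F_l$ such that
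$$F_l=F\ \text{ on }\mathcal K,\qquad\|d(F_l/G)\|_{\rm op}\le2\lambda\ \text{ on }\mathcal K_l. \tag{12}$$

*Step 2: polarization.* Every short $H$ determines a unique multilinear form with eight arguments in $\mathbb R^{1+d}$ for each $i$, symmetric in those eight, that equals $H(s)$ when they all equal $(1,s_i)$. Let $\hat H$ be its value on eight independent readings of each $s_i$.

Write these readings as $\hat m_{ij}(1,s_i)+(0,r_{ij})$ and expand. By independence, every term containing a residual $r_{ij}$ has mean zero, and every term containing at least two is $O(\varepsilon^2)$. Thus $\hat H=H(s)+O(\varepsilon)$. If $H(s)=0$, then
$$\mathbb E\hat H=0,\qquad\hat H=\frac18\sum_{i,j}\partial_{s_i}H(s)\,r_{ij}+O(\varepsilon^2). \tag{13}$$
For $\mathbb R^d$-valued $H$, the leading term in (13) has root-mean-square norm at most $\|dH(s)\|\,\varepsilon\le\sqrt d\,\|dH(s)\|_{\rm op}\,\varepsilon$.

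*Step 3: a preliminary reading.* Take a ninth reading of each $s_i$, and let $\tilde s\in\mathcal K$ be nearest to the list of their vector parts. Then $\tilde s=s+O(\varepsilon)$. Choose $l$ with $\tilde s\in\mathcal K_l$, and set
$$(\hat m',\hat f')=(\hat G,\hat F_l)/G(\tilde s).$$
We have $\hat m'=1+O(\varepsilon)$. The residual is $r'=\hat H/G(\tilde s)$, where $H=F_l-f(s)G$.

Whichever $l$ was chosen, $H(s)=0$. Conditioning on $\tilde s$ and using (13) therefore gives $\mathbb Er'=0$. The functions $G$, $1/G$ and $d(F_l/G)$ are Lipschitz on $\mathcal K$, so (12) gives
$$\|dH(s)\|_{\rm op}/G(\tilde s)\le2\lambda+O(\|\tilde s-s\|).$$
Consequently $\|r'\|_{\rm ms}\le2\sqrt d\,\lambda\varepsilon+O(\varepsilon^2)$.

*Step 4: correction of the denominator.* Construct $(\hat m'',\hat f'')$, with residual $r''$, in the same way from the other nine readings of each $s_i$. Output
$$\hat m=\hat m'+(1-\hat m')\hat m'',\qquad\hat f=\hat f'+(1-\hat m')\hat f''.$$
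By independence, $1-\hat m=(1-\hat m')(1-\hat m'')=O(\varepsilon^2)$. The residual $r'+(1-\hat m')r''$ has mean zero and norm at most $2\sqrt d\,\lambda\varepsilon+O(\varepsilon^2)$. Taking $\varepsilon_*$ small enough proves the lemma. ∎

The next lemma shows that a change of scale has the required form, with a degree independent of the scale factor.

**Lemma 4.** Let $K\ge2$. Let $\mathcal K$ be the compact set of lists $(s_v)$ of window shapes of admissible maps on $\{0,\dots,wK\}^2$. Let $f$ be the shape of the coarse window $(K^{-\alpha}p_{Kz})_{z\in\{0,\dots,w\}^2}$. There are constants $C_1,C_2$, independent of $K$, such that:

(a) $f=F/G$, where $F$ and $G$ are short, involve at most $C_1K$ windows, and $G>0$ on $\mathcal K$;

(b) inequality (11) holds with $\lambda=C_2K^{-\gamma}$.

*Proof.* (a) Join each window index to $0$ by the path that runs from $0$ horizontally and then vertically. These paths form a tree. Retain $(w+1)^2$ of its branches, ending at windows that contain the coarse landmarks. They involve at most $C_1K$ windows.

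Let $v\ne0$ be retained, and let $\tau$ be a quadruple in the overlap of $W_v$ with its parent. For $z\in W_v$, Cramer's rule gives
$$[\tau]\,\bar p_z=\sum_{b\in\tau}[\tau^{b\to z}]\,\bar p_b,$$
where $\tau^{b\to z}$ is $\tau$ with $b$ replaced by $z$. Multiply by $[\tau]$ and sum over $\tau$. With $\Delta_v=\sum_\tau[\tau]^2>0$, this expresses $\Delta_v\bar p_z$ in terms of the parent's landmarks, with coefficients quadratic in $s_v$.

Let $\Delta$ be the product of the retained $\Delta_v$. Iteration writes each coarse landmark as an affine combination of the landmarks of $W_0$. After multiplication by $\Delta$, the coefficients are polynomials of degree at most two in each $s_v$, $v\ne0$.

Squared distances and volumes of affine combinations are linear in $s_0$, and have degrees two and four in the coefficients. Hence $G=\Delta^4$ and $F=Gf$ are short. The formula remains valid for every configuration near an admissible one.

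(b) Let $\dot s$ be tangent at the list of shapes of $p$. We first show that $\dot s$ comes from a motion of the landmarks.

In one window, let the columns of $Z$ be the vectors from a fixed landmark to the others. The Gram matrix $\mathsf G=Z^\top Z$ is linear in the squared distances and has rank three. Its $4\times4$ minors vanish on all configurations. Their linearization says that $x^\top\dot{\mathsf G}x'=0$ for $x,x'\in\ker Z$. Therefore $\dot{\mathsf G}=Z^\top U+U^\top Z$ for some $U$, and the distance entries of $\dot s_v$ come from velocities $u^v$ on $W_v$.

A product $[\tau][\tau']$ equals a $3\times3$ determinant of inner products, which is another short identity. Linearize it first with $\tau'=\tau$ and $[\tau]\ne0$, and then with $\tau'$ arbitrary. This shows that the distance entries of $\dot s_v$ determine its volume entries. Thus $\dot s_v=ds_{W_v}(p)u^v$. By Lemma 2(a), we may subtract a twist so that $\|u^v\|\le C\|\dot s_v\|$.

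The shapes of adjacent windows agree on their overlap, and this identity is linear. By Lemma 2(a), $u^v-u^{v'}$ is therefore given on the overlap by a twist $\xi_{vv'}$, which is unique by (2). Around a unit square of indices, the four twists sum to zero on a common block, and hence identically. It follows that $\xi_{vv'}=\xi_{v'}-\xi_v$ for some twists $\xi_v$.

The velocities $u_z=u^v_z+\xi_v(p_z)$ are now independent of the window containing $z$. They induce $\dot s$, and $\mathcal I(u,\xi)\le C\|\dot s\|^2$. Since $f$ is invariant under rigid motions, Theorem 1 with $n=wK$ gives
$$\|df(s)\dot s\|\le CK^{-\alpha}\max_z\|u_z-\bar\xi(p_z)\|\le C_2K^{-\gamma}\|\dot s\|. \qquad ∎$$

### C. The Nonlinear Stochastic Estimator

The design alternates two changes of scale. The first, by a factor $A$, uses few windows and saves scans at the cost of accuracy. The second, by a factor $K$, uses all windows and more than recovers that accuracy.

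Let $B=AK$ and $\mathcal G_k=\mathcal G\cap B^k\mathbb Z^2$. Let $k_*$ be the largest integer with $wB^{k_*}\le n$. A *level-$k$ window* is a window of the admissible map $z\mapsto B^{-k\alpha}p_{B^kz}$, identified with its labels in $\mathcal G_k$.

*Stage 1: readings.* A level-0 reading uses two scans $y,y'$ from one stop. Set $\hat m=1$, estimate squared distances by $(y_a-y_b)^\top(y'_a-y'_b)$, and compute oriented volumes from $y$.

A level-$(k+1)$ reading is produced by Lemma 3, applied with scale factor $K$ and all windows. Each of its inputs is itself produced from level-$k$ readings by Lemma 3, applied with scale factor $A$ and only the windows retained in Lemma 4(a). Every requested input is built from its own fresh scans.

Produce one final reading for every window of every level $k\le k_*$. The requests do not depend on the data, and they define the schedule.

*Stage 2: patches.* For $z\in\mathcal G_k$, define
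$$\mathcal B_k(z)=\{z'\in\mathcal G_k:\ \|z'-z\|_\infty\le(w+1)B^{k+1}\}.$$
In units of $B^k$, this is a rectangle of bounded size that contains a window. At level $k_*$ there is only one patch.

On each patch, choose an admissible configuration whose window shapes best fit the vector parts of the final readings, in least squares. Multiply it by $B^{k\alpha}$ and call the result $\hat x$.

For $k<k_*$, the *parent* of $\mathcal B_k(z)$ is $\mathcal B_{k+1}(z^+)$, where $z^+$ is $z$ rounded down to $\mathcal G_{k+1}$. A patch and its parent share a level-$(k+1)$ window. Working downward from the top, rotate each $\hat x$ so that its difference vectors on that window best fit those of the already rotated parent.

*Stage 3: map and poses.* Let $\hat p^{k_*}$ be the top configuration. For $k<k_*$ and $z\in\mathcal G_k$, use the configuration $\hat x$ of $\mathcal B_k(z)$ to set
$$\hat p^k_z=\sum_{a\in\mathcal G_{k+1}}\vartheta_a(z)\,\big(\hat p^{k+1}_a+\hat x_z-\hat x_a\big). \tag{14}$$
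Here $\vartheta_a(z)$ are the bilinear interpolation weights, extended as constants beyond the last row and column. Output $\hat p=\hat p^0$. With $y$ the first scan at stop $v$, output
$$\hat R_v\in\arg\min_{R\in\mathbb{SO}(3)}\sum_{a,b\in W_v}\|\hat p_a-\hat p_b-R(y_a-y_b)\|^2,\qquad\hat P_v=\hat p_v-\hat R_vy_v. \tag{15}$$

**Theorem 2.** Fix $\alpha\in(0,1)$, $\Lambda\ge1$ and $\delta\in(0,1]$. Let $\mu=\gamma/(2\alpha)$, with $\gamma$ from Theorem 1. There are integers $A,K$ and constants $\sigma_0,C_\delta>0$, depending only on $\alpha,\Lambda,\delta$, such that the following hold for every $n\ge w$.

1) The schedule averages at most $2+\delta$ scans per stop, and $N_v\le2n^\delta$ for all $v$. The estimator makes $O(n^2)$ evaluations of maps from a finite list independent of $n$.

2) Under Assumptions 1 and 2 with $\sigma\le\sigma_0$, there is a random $R_c\in\mathbb{SO}(3)$ such that, for all stops $v$ and labels $z,z'$,
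$$\|\tilde R_v-R_c\|_{\rm ms}\le C_\delta\,\sigma, \tag{16}$$
$$\|e_z-e_{z'}\|_{\rm ms}\le C_\delta\,\sigma\,\|p_z-p_{z'}\|^{1-\mu}, \tag{17}$$
$$\|\hat P_v-R_cP_v-e_v\|_{\rm ms}\le C_\delta\,\sigma. \tag{18}$$

*Proof. Step 1: parameters and cost.* One level-$(k+1)$ reading consumes at most
$$18(wK)^2\cdot18C_1A=\theta B^2,\qquad\theta=324C_1w^2/A,$$
readings of level $k$. Fix $A\ge2$ so that $\theta\le\delta/4$.

For scale factor $A$, restrict $\mathcal K$ to the retained windows. By compactness, (11) holds there with some finite $\lambda_A$. By Lemmas 3 and 4, the two changes of scale together multiply a sufficiently small $\varepsilon$ by at most $9d\lambda_AC_2K^{-\gamma}$. Fix $K$ so large that
$$9d\lambda_AC_2K^{-\gamma}\le B^{-\gamma/2},\qquad 1+18^2(w+1)^4\le B^\delta. \tag{19}$$

Let $N=(n-w+1)^2$ be the number of stops. There are at most $NB^{-2k}$ level-$k$ windows, and each final reading at that level costs at most $2(\theta B^2)^k$ scans. The total is at most $2N/(1-\theta)\le(2+\delta)N$.

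At either change of scale, a window serves at most $(w+1)^2$ coarser windows. The largest number of readings requested per window therefore grows by a factor at most $1+18^2(w+1)^4$ per level, going downward. By (19), $N_v\le2B^{\delta k_*}\le2n^\delta$.

The same two rules are used at every level, and patches have only finitely many sizes. There are $O(n^2)$ readings and patches in all. This proves 1).

*Step 2: accuracy of the readings.* From now on, constants may depend on $\delta$. Each entry of a level-0 reading is affine in each of the independent vectors that it involves. It is therefore unbiased, with error at most $C\sigma$ when $\sigma\le1$.

Every rescaled map is admissible with the same constants, so the two thresholds in Lemma 3 do not depend on the level. Choose $\sigma_0$ so that both are met at the first level. By (19) and induction, every level-$k$ reading is an $\varepsilon_k$-reading with
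$$\varepsilon_k=C\sigma B^{-k\gamma/2}.$$
In particular, its vector part differs from the true shape by at most $C\varepsilon_k$ in root mean square.

*Step 3: orientation of the patches.* The true configuration is a candidate in each least-squares fit. By Lemma 2(b), each level-$k$ patch $\mathcal B$ therefore has a random rotation $S_{\mathcal B}$ with
$$\|\hat x_a-\hat x_b-S_{\mathcal B}(p_a-p_b)\|_{\rm ms}\le C\varepsilon_kB^{k\alpha},\qquad a,b\in\mathcal B. \tag{20}$$
When $\hat x$ is rotated, rotate $S_{\mathcal B}$ with it, so that (20) persists.

Let $\mathcal B'$ be the parent of $\mathcal B$. One candidate in their alignment makes $S_{\mathcal B}=S_{\mathcal B'}$. By (20), its mismatch has norm at most $C\varepsilon_kB^{k\alpha}$, and so does the optimal mismatch. Apply (20) again, together with (2) on the shared window, to obtain
$$\|S_{\mathcal B}-S_{\mathcal B'}\|_{\rm ms}\le C\varepsilon_k .$$

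Let $R_c$ be the rotation of the top patch. Since $\varepsilon_k$ decays geometrically, summation over ancestors gives $\|S_{\mathcal B}-R_c\|_{\rm ms}\le C\varepsilon_k$. With $\nu=\alpha-\gamma/2\in(0,1)$, it follows that
$$\|\hat x_a-\hat x_b-R_c(p_a-p_b)\|_{\rm ms}\le C\sigma B^{k\nu}. \tag{21}$$

*Step 4: the map.* Put $e^k_z=\hat p^k_z-R_cp_z$. By (14) and (21), $e^k$ is the interpolant of $e^{k+1}$ plus a field $\zeta^k$ with $\|\zeta^k_z\|_{\rm ms}\le C\sigma B^{k\nu}$. The same bound holds for $\zeta^{k_*}=e^{k_*}-e^{k_*}_0$.

Along rows and columns, $\zeta^k$ has Lipschitz constant at most $C\sigma B^{k(\nu-1)}$ in the norm $\|\cdot\|_{\rm ms}$. Interpolation increases neither this constant nor the supremum. Hence
$$\|e_z-e_{z'}\|_{\rm ms}\le C\sigma\sum_{k\ge0}B^{k\nu}\min\{1,\ B^{-k}\|z-z'\|\}\le C\sigma\|z-z'\|^\nu .$$
Since $\nu=\alpha(1-\mu)$, (1) gives (17).

*Step 5: the poses.* By (17) and Assumption 2, the candidate $R_cR_v$ in (15) has mismatch at most $C\sigma$ in root mean square. The minimizer does at least as well, so (2) gives (16). Finally,
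$$\hat P_v-R_cP_v-e_v=(R_c-\tilde R_v)(p_v-P_v)-\hat R_v\eta^1_{vv},$$
which gives (18). ∎

Algorithm 1 summarizes the procedure. All scans can be collected in a single sweep, by dwelling longer at the stops that the schedule selects.

**Algorithm 1: Landmark-only estimation on a fractal surface**

1. Compute the schedule from $\alpha,\Lambda,\delta,n$, and collect the scans (3).
2. For $k=0,\dots,k_*$, form the readings of Stage 1.
3. Fit an admissible configuration to every patch.
4. For $k=k_*-1,\dots,0$, align each patch with its parent and apply (14).
5. Compute the poses by (15).

## V. Failure at Exponent One

The next result shows that the hypothesis $\alpha<1$ cannot be dropped, and that nonuniform scanning alone does not explain Theorem 2. The proof uses the standard two-point method [17].

**Theorem 3.** Replace Assumption 1 by (1) with $\alpha=1$ and $\Lambda=2$, and fix any window size $w$. Let the noise in (3) be Gaussian with covariance $(\sigma^2/3)I$. Suppose also that the relative pose of each pair of adjacent stops is measured once, with independent $\mathcal N(0,\sigma^2)$ errors in its entries.

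Let $M\ge1$ and $n\ge n_0(w)$. For every schedule with $\sum_vN_v\le Mn^2$, there are two scenes and two stops $v_0,v_1$ with the following property. In at least one scene, any given estimator of $R_{v_1}^\top R_{v_0}$ errs by at least $45^\circ$ with probability at least
$$\frac12-C_w\sqrt{\frac{M}{\sigma^2\log n}},$$
where $C_w$ depends only on $w$.

*Proof.* Averaging over the possible choices of $v_0$ shows that some stop satisfies
$$\sum_v\frac{N_v+1}{(1+\|v-v_0\|)^2}\le C_wM\log n. \tag{22}$$
Choose a stop $v_1$ with $\|v_1-v_0\|\ge\sqrt n$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Define
$$h(x)=(x-v_0)_1\,\psi\!\left(\frac{\log\|x-v_0\|}{\log n}\right),\qquad h(v_0)=0.$$
This function is linear near $v_0$. With an absolute constant $C$,
$$\|\nabla h\|\le1+\frac C{\log n},\qquad\|\nabla^2h(x)\|\le\frac C{(1+\|x-v_0\|)\log n}. \tag{23}$$

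Let the two scenes have landmarks $p^\pm_z=(z,\pm h(z))$. Both satisfy (1) for large $n$. Put $P_v^\pm=p_v^\pm$, and let $R_v^\pm$ be the smallest rotation carrying the vertical to the upward normal of the graph of $\pm h$ at $v$.

The scenes are mirror images. Their noise-free landmark measurements therefore differ only in the sign of the third coordinate, which is the signed distance from the tangent plane at the stop. This distance is at most $C_w$ times the local maximum of $\|\nabla^2h\|$. The same argument covers relative translations. Relative rotations of adjacent stops lie within the same bound of the identity in both scenes.

By (22) and (23), the Kullback–Leibler divergence between the two data distributions is at most $C_wM/(\sigma^2\log n)$. Pinsker's inequality bounds their total variation distance by $C_w\sqrt{M/(\sigma^2\log n)}$.

Now $R^\pm_{v_1}=I$, while $R^\pm_{v_0}$ are rotations by $\pm45^\circ$ about one axis. No estimate lies strictly within $45^\circ$ of both. The two error probabilities consequently sum to at least one minus the total variation distance, which proves the claim. ∎

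## VI. Conclusion

On a bi-Hölder surface of dimension greater than two, short-range landmark measurements can take the place of an absolute direction reference. For noise below a fixed threshold, every attitude is recovered up to one common rotation with mean-square error $O(\sigma^2)$, whatever the size of the map, and position drift is sublinear. For the class with $\alpha=1$, the corresponding guarantee is false.

The constants come from compactness arguments, so the result establishes attainability and does not supply practical tuning values. Height fields that flatten at large scales are not covered. The estimator is a batch procedure, and the number of scans at some stops grows with $n$. Theorem 1 needs only one scan per stop. Whether a uniformly bounded number also suffices for Theorem 2 remains open.
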